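\documentclass[reprint,amsmath,amssymb,aps]{revtex4-1}

\begin{document}

\title{A sharp lower bound on defection in the public goods games with switching between punishment and exclusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Switching between punishment and exclusion can lead to a stable coexistence of cooperators, defectors and sanctioning players. We ask how far it can reduce defection. For the replicator dynamics with costly monitoring, we prove an explicit lower bound on the upper time average of the defector frequency, valid for every switching rule and every fine. For each group size $N\geq3$, the bound is sharp on a nonempty open set of payoffs, for both peer and pool sanctions. There, with threshold $N-1$ and a fine just below a critical value, every nonconstant interior solution converges to a periodic orbit whose average is as close to the bound as desired. Stable coexistence can be far worse. For each $N\geq5$ we construct pool payoffs, with enhancement factor $N-1$, for which both pure sanctions and all stable equilibria of all switching rules leave a fraction $1-O(\log N/N)$ of defectors. With the same costs and a suitable fine, these oscillations leave on average less than $2N^{-4}$.
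\end{abstract}

\maketitle

\textbf{Players who monitor a common resource pay for doing so even when nobody cheats. They can keep up with ordinary cooperators only if there are free-riders whose shares they can recover. Some defection is therefore unavoidable, and one would like to know how much. We give a bound that no way of combining fines with exclusion can beat, and we identify conditions under which a simple threshold rule comes arbitrarily close to it. The rule does so by letting long cooperative periods alternate with outbreaks of defection. When exclusion is expensive, such a population can be almost fully cooperative on average, although every stable equilibrium consists almost entirely of defectors.}

\section{Introduction}

Costly punishment is vulnerable to cooperators who leave the punishing to others. Sasaki and Uchida \cite{sasaki13} showed that social exclusion can escape this problem, because an excluder recovers part of what the defectors would have taken. By following the ratio of excluders to cooperators, they found that the presence of some defectors protects the excluders. They also remarked that full cooperation loses its stability once monitoring is costly.

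Liu, Wang, Chen and Perc \cite{liu18} included a monitoring cost and let sanctioning players fine the defectors when they are few and exclude them when they are many. In numerical examples with groups of five, intermediate thresholds gave a stable coexistence of all three strategies, and lower thresholds gave more cooperation. Oscillations and their time averages were later computed for exclusion in repeated interactions \cite{liu22}. These studies leave open how little defection a switching rule can achieve, and whether a stable equilibrium is the best way to achieve it.

It is known from other games that cycling can outperform equilibrium. Kleinberg et al.\ \cite{kleinberg11} designed a three-player game in which the replicator dynamics approach a boundary cycle with arbitrarily higher welfare than the Nash equilibrium. Ref.~\cite{biggar26} studies the stability of such cycles. The time averages of solutions near a boundary cycle are governed by its saddles \cite{gaunersdorfer92}.

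In this paper, we prove a lower bound on defection for all switching rules in the model of Ref.~\cite{liu18}. Under explicit conditions on the payoffs, we show that stable limit cycles of the original threshold rule approach the bound, so that it cannot be improved for any $N\geq3$. We then construct pool payoffs for which these interior cycles outperform the stable equilibria of all rules at once, by a margin that tends to the whole population. To our knowledge, these are also the first proved limit cycles of the model. Those reported in Ref.~\cite{liu18} for pure exclusion do not exist (see Appendix A.2).

\section{Model and Method}

\subsection{Public goods game}

Groups of $N\geq3$ players are drawn from an infinite well-mixed population. Cooperators ($C$) and switching players ($I$) contribute $c>0$, and defectors ($D$) do not. Contributions are multiplied by $r$, where $1<r<N$. We write
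\begin{equation*}
n=N-1,\quad b=rc,\quad \mu=\frac{nb}{N},\quad \sigma=c-\frac bN>0 .
\end{equation*}

\subsection{Switching rules}

Suppose that a player has $k$ defectors and $N_I$ switching players among its $n$ co-players. Under exclusion, which requires a switching player in the group, its payoff is
\begin{equation*}
\pi_C=b-c,\qquad \pi_D=0,\qquad \pi_I=b-c-e_k .
\end{equation*}
Otherwise its payoff is
\begin{gather*}
\pi_C=b-c-\frac{bk}{N},\qquad \pi_D=\frac{b(n-k)}{N}-BN_I,\\
\pi_I=b-c-\frac{bk}{N}-g_k .
\end{gather*}
Here $B$ is the fine, and the costs of sanctioning are
\begin{align*}
&e_k=\tau+kc_E, && g_k=\tau+k\gamma &&\text{(peer)},\\
&e_k=\tau+\delta, && g_k=\tau+G &&\text{(pool)}.
\end{align*}
Throughout, the monitoring cost $\tau$ is positive, $c_E,\gamma>0$, $0\leq G\leq\delta$, and $e_n<\mu$. Without the last condition a switching player never earns more than a cooperator. We put
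\begin{equation}\label{y0}
\kappa=g_0,\qquad \Lambda=\mu-e_n+\kappa,\qquad y_0=\frac{\kappa}{\Lambda}\in(0,1).
\end{equation}

A \emph{switching rule} is any prescription, possibly random, that selects the sanction from the composition of the group. The \emph{threshold rule} selects exclusion when $k\geq T$. Thus $T=0$ is pure exclusion and $T=N$ is pure punishment.

In the payoff formulas of Ref.~\cite{liu18}, a defector is not itself counted when its own sanction is selected. We denote this convention by $\chi=0$. One may prefer to count it, so that it is excluded when $k+1\geq T$, and we denote this by $\chi=1$. Our results cover both conventions.

\subsection{Replicator dynamics}

The frequencies $x,y,z$ of $C,D,I$ obey \cite{hofbauer98}
\begin{equation*}
\dot x=x(P_C-\bar P),\quad \dot y=y(P_D-\bar P),\quad \dot z=z(P_I-\bar P),
\end{equation*}
where $P_i$ is the expectation of $\pi_i$ over independently drawn co-players and $\bar P=xP_C+yP_D+zP_I$. A solution is interior if $xyz>0$. We measure defection by
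\begin{equation*}
\langle y\rangle=\limsup_{t\to\infty}\frac1t\int_0^t y(t')\,dt' .
\end{equation*}
For a solution that converges to a periodic orbit, this is the mean over one period of that orbit.

The next section describes the results. The theorems and their proofs are in Appendices A--D.

\section{Results}

\subsection{Lower bounds for arbitrary switching rules}

For every rule, every fine and every interior solution, we have $\langle y\rangle\geq y_0$ (Theorem 1). In the original parameters,
\begin{equation*}
y_0=\begin{cases}
\dfrac{\tau}{(N-1)(rc/N-c_E)} & \text{(peer)},\\[3mm]
\dfrac{\tau+G}{(N-1)rc/N-\delta+G} & \text{(pool)}.
\end{cases}
\end{equation*}
With pool sanctions, equilibria obey a further bound. If $\delta-G\geq jb/N$ for an integer $1\leq j<n$, then every stable equilibrium satisfies
\begin{equation}\label{eqbound}
y^{j+1}\geq \frac{N\kappa}{b\binom{n}{j+1}} .
\end{equation}
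For small $\kappa$ this is much larger than $y_0$. The reason is that expensive exclusion pays only in groups with many defectors. Such groups are very rare when $y$ is small and constant, but they are common during an outbreak.

\subsection{Evolutionary dynamics with the threshold $T=N-1$}

Let $a=n\gamma$ for peer sanctions and $a=0$ for pool sanctions, and define
\begin{gather*}
\Gamma=\Lambda+a,\qquad \Delta=\mu-\Lambda\geq0,\qquad B_c=\Lambda/n,\\
s=b-c-e_n=\Lambda-\kappa-\sigma .
\end{gather*}
Let $v=z/(x+z)$ be the share of switching players among the contributors. For $T=N-1$ the dynamics take the predator--prey form (see Appendix B.1)
\begin{equation}\label{sys}
\left\{\begin{aligned}
\dot y&=y(1-y)\,[\sigma-v\Phi_B(y)],\\
\dot v&=v(1-v)f(y),
\end{aligned}\right.
\end{equation}
where
\begin{align}
f(y)&=\Gamma y^n-ay-\kappa\nonumber\\
&=\Lambda(y-y_0)-\Gamma(y-y^n),\label{f}\\
\Phi_B(y)&=(1-y)[nB+\chi(\mu-nB)y^{n-1}]+f(y).\nonumber
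\end{align}
The function $f$ has a unique zero $y^*$ in $(0,1)$. At the critical fine $B_c$ we have $\Phi_{B_c}=s+\sigma-\psi$, with
\begin{equation*}
\psi(y)=\Gamma(y-y^n)-\chi\Delta(y^{n-1}-y^n).
\end{equation*}
We use three conditions:
\begin{itemize}
\item[(C1)] $\psi<s$ on $[0,1]$;
\item[(C2)] $\psi'(y^*)>0$;
\item[(C3)] $2\chi\Delta\leq(n-1)\Gamma$.
\end{itemize}
At $B=B_c$, the first says that switching players dominate defectors, and the second says that the interior equilibrium repels. The third is automatic for $\chi=0$. For every $N\geq3$, all three hold if $r$ is close to $N$ and the costs are small. Indeed, $s$ and $\Gamma$ are then close to $\mu$, while $\Delta$ and $y^*$ are close to zero.

Under these conditions the bound $y_0$ is sharp. For $B$ slightly below $B_c$, every nonconstant interior solution converges to a periodic orbit, and $\langle y\rangle\to y_0$ uniformly over these solutions as $B\uparrow B_c$ (Theorem 3).

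As examples, take $N=5$, $r=3$, $c=1$ and $\tau=0.1$, as in Ref.~\cite{liu18}. The conditions hold for peer sanctions with $c_E=\gamma=0.1$, where $B_c=0.5$ and $y_0=0.05$. They also hold for pool sanctions with $\delta=0.4$ and $G=0.1$, where $B_c=0.525$ and $y_0=2/21\approx0.095$. In the latter case Theorem 1 gives $y>0.139$ at every stable equilibrium of every rule, and $\langle y\rangle\geq5/24\approx0.208$ under pure exclusion.

If one asks only for a stable limit cycle with $\langle y\rangle$ near $y_0$, then (C2) and (C3) can be replaced by the weaker condition
\begin{equation}\label{J}
J:=\int_0^1\frac{f(y)\psi(y)}{y(1-y)[s-\psi(y)]}\,dy>0
\end{equation}
(Theorem 2). This covers the pool costs $G=\delta=0.4$ used in Ref.~\cite{liu18} (see Appendix B.5). With these costs, $T=4$ and $B$ just below $0.6$, there is a stable equilibrium with about $68\%$ defectors. There is also a stable limit cycle with about $21\%$, which is as close to optimal as we wish.

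\subsection{Oscillation compared with stable coexistence}

The gap between the two kinds of outcome can approach the whole population. For $N\geq5$, take pool sanctions with
\begin{equation}\label{example}
\begin{gathered}
c=1,\qquad r=N-1,\qquad \tau+G=\frac{2(N-1)}{N^5},\\
\delta-G=\frac{(N-1)(N-3)}{N}.
\end{gathered}
\end{equation}
Theorem 4 gives the following levels of defection.
\begin{center}
\begin{tabular}{ll}
\hline
Pure punishment, any fine & $y\to1$\\
Pure exclusion & $\langle y\rangle\geq 1-2/(N-1)$\\
Stable equilibria, any rule and fine & $y\geq N^{-5/(N-2)}$\\
Any rule and fine & $\langle y\rangle\geq N^{-4}$\\
$T=N-1$, $B$ just below $2/N$ & $\langle y\rangle<2N^{-4}$\\
\hline
\end{tabular}
\end{center}
The last line holds for every interior initial state except the equilibrium.

An unbounded ratio does not require a finely tuned fine. For pool sanctions with $N\geq4$, Theorem 5 gives $\langle y\rangle=O(\kappa)$ as $\kappa\to0$ for every fixed fine $B<B_c$ at which switching players dominate defectors in this limit. For instance, let $N=5$, $r=3$, $c=1$ and $\delta-G=0.6$. Every fine in $[0.2,0.45)$ then qualifies, while Eq.~(\ref{eqbound}) gives $y\geq\sqrt{\kappa/3.6}$ at all stable equilibria.

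\section{Discussion}

We have bounded the defection that must remain when punishment and exclusion are combined. Where our conditions hold and the fine can be chosen, a single threshold already approaches the bound. Randomization and more detailed knowledge of the group then give no further improvement.

The results also qualify the view of Ref.~\cite{liu18} that the merit of switching lies in stabilizing coexistence. For the payoffs (\ref{example}), switching is far better than either pure sanction, but only if the population is allowed to oscillate. More generally, for pool sanctions with $\delta>G$, a periodic orbit with $\langle y\rangle$ close to $y_0$ must spend nearly all its time near $y=0$ or $y=1$ (Remark 1).

There are several limitations. We have not shown sharpness for all payoffs, and (C1) requires $r$ to grow with $N$. We have not proved that the attracting periodic orbit is unique, or estimated how close $B$ must be to $B_c$. Finally, nearly optimal cycles pass close to the boundary of the simplex, where a finite population could lose a strategy. How much of their advantage survives drift and mutation remains open.

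\section*{Appendix A}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection*{A.1 The lower bounds}

As in Ref.~\cite{sasaki13}, we follow the ratio $z/x$. Define
\begin{gather*}
d_k=\max\{bk/N-e_k,\,-g_k\},\\
d(y)=\sum_{k=0}^n\binom nk y^k(1-y)^{n-k}d_k .
\end{gather*}
The sequence $d_k$ is a maximum of two affine sequences and so is convex. Hence its Bernstein polynomial $d$ is convex. Since $d(0)=-\kappa<0$ and $d(1)=\Lambda-\kappa>0$, it has a unique zero $y_1$ in $(0,1)$.

\noindent\textbf{Theorem 1.} \emph{For every switching rule and every fine, the following hold.}

\emph{(1) Every interior solution has $\langle y\rangle\geq y_0$.}

\emph{(2) Every interior equilibrium and every Lyapunov stable equilibrium has $y\geq y_1$. For pool sanctions with $\delta-G\geq jb/N$, where $1\leq j<n$ is an integer, it satisfies Eq.~(\ref{eqbound}).}

\emph{(3) Interior solutions satisfy $y\to1$ under pure punishment, and $\langle y\rangle\geq(\tau+\delta)/\mu$ under pure pool exclusion.}

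\emph{Proof.} A cooperator facing $k$ defectors earns at least $b-c-bk/N$. With the same co-players, a switching player therefore earns at most $d_k$ more, whichever sanction is selected. Taking expectations and using convexity, we get
\begin{equation}\label{key}
P_I-P_C\leq d(y)\leq\Lambda(y-y_0).
\end{equation}
In the interior, the left side is the derivative of $\log(z/x)$.

We also note that $z\to0$ implies $y\to1$ for an interior solution. Indeed, $\pi_D-\pi_C=\sigma$ when $N_I=0$. Hence $P_D-P_C\to\sigma>0$, and $x/y\to0$.

(1) If $\langle y\rangle<y_0$, integration of Eq.~(\ref{key}) gives $z/x\to0$. Then $z\to0$ and $y\to1$, which contradicts $y_0<1$.

(2) The equilibria with $z=0$ are full cooperation, which is unstable, and full defection, where $y=1$. At an equilibrium with $z>0$ we have $P_I=\bar P$. If $x>0$, then $P_C=\bar P$. If $x=0$, stability requires $P_C\leq\bar P$. In both cases Eq.~(\ref{key}) gives $d(y)\geq0$, so $y\geq y_1$. Under the additional assumption,
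\begin{equation*}
d_k+\kappa\leq\frac bN\max\{k-j,0\}\leq\frac bN\binom{k}{j+1}.
\end{equation*}
The expectation of $\binom{k}{j+1}$ is $\binom{n}{j+1}y^{j+1}$, so $d(y)\geq0$ implies Eq.~(\ref{eqbound}).

(3) Under pure punishment $P_I-P_C\leq-\kappa$, so $z\to0$. Pure pool exclusion does not involve $G$, so we may apply (1) with $G=\delta$. $\square$

\noindent\textbf{Remark 1:} For pool sanctions we have
\begin{align*}
\Lambda\frac kn-\kappa-d_k&=\min\Big\{\Lambda\frac kn,\ \Delta\Big(1-\frac kn\Big)\Big\}\\
&\geq\min\{\Lambda,\Delta\}\,\frac kn\Big(1-\frac kn\Big).
\end{align*}
The mean of $P_I-P_C$ vanishes on an interior periodic orbit. Every such orbit, under any rule, therefore satisfies
\begin{equation*}
\Lambda(\langle y\rangle-y_0)\geq\Big(1-\frac1n\Big)\min\{\Lambda,\Delta\}\,\langle y(1-y)\rangle .
\end{equation*}

\subsection*{A.2 Pure exclusion}

This subsection only clarifies the relation to Ref.~\cite{liu18}. For peer sanctions with $T=0$, the variables $u=y/(x+y)$ and $z$ satisfy
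\begin{equation*}
\left\{\begin{aligned}
\dot u&=u(1-u)[\mu(1-z)^n-b+c],\\
\dot z&=z(1-z)[(b-c)u-\tau-nc_Eu(1-z)].
\end{aligned}\right.
\end{equation*}
After division by $u(1-u)z(1-z)$, this field has divergence $nc_E/(1-u)>0$. By Dulac's criterion there is no periodic orbit, contrary to Appendix B.4 of Ref.~\cite{liu18}. For pool sanctions with $T=0$, that paper shows that the closed orbits form a continuum, so none of them is a limit cycle.

\section*{Appendix B}
\setcounter{equation}{0}
\renewcommand{\theequation}{B.\arabic{equation}}

\subsection*{B.1 The reduced system}

From now on $T=N-1=n$. A cooperator with $k=n$ has no switching co-player, so $P_C=b-c-\mu y$. A switching player excludes with probability $y^n$, and $g_k=\kappa+ak/n$. Hence
\begin{equation*}
P_I-P_C=(\mu-e_n+g_n)y^n-\kappa-ay=f(y).
\end{equation*}
For $\chi=0$ a defector always receives the payoff without exclusion. For $\chi=1$ it is excluded when its co-players are $n-1$ defectors and one switching player. This has probability $ny^{n-1}z$ and lowers its payoff by $b/N-B$. Thus
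\begin{equation*}
P_D-P_C=\sigma-z[nB+\chi(\mu-nB)y^{n-1}].
\end{equation*}
The replicator equations give $\dot v=v(1-v)(P_I-P_C)$ and $\dot y=y(1-y)[P_D-P_C-v(P_I-P_C)]$. Substituting $z=(1-y)v$ yields system (\ref{sys}), which we consider on the closed square $[0,1]^2$.

Assume that $\Phi_B>\sigma$ on $[0,1]$. Under (C1) this holds for $B$ near $B_c$. Since $f$ is convex and $f(0)<0<f(1)$, its zero $y^*$ is unique and $f'(y^*)>0$. The equilibria are the four corners and $(y^*,v^*)$, where $v^*=\sigma/\Phi_B(y^*)$.

At $(y^*,v^*)$ the Jacobian has positive determinant, and its trace has the sign of $-\Phi_B'(y^*)$. For $B=B_c$ this is the sign of $\psi'(y^*)$. The corners are hyperbolic saddles, and the sides form the heteroclinic cycle
\begin{equation*}
(0,0)\to(1,0)\to(1,1)\to(0,1)\to(0,0).
\end{equation*}
Every periodic orbit surrounds $(y^*,v^*)$, and so crosses the transversal $\Sigma=\{y^*\}\times(0,v^*)$.

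\subsection*{B.2 Heteroclinic cycle}

For small $v$, the orbit through $(y^*,v)$ makes one turn along the boundary and returns to $\Sigma$ at a height $\mathcal P_B(v)$. As $v\to0$, the turn converges to the boundary and $\mathcal P_B(v)\to0$.

\noindent\textbf{Lemma 1.} \emph{Suppose that $\Phi_B>\sigma$ on $[0,1]$.}

\emph{(1) If $B<B_c$, then $\mathcal P_B(v)>v$ for all small $v$, and each interior forward orbit stays in a compact subset of the open square.}

\emph{(2) If $B=B_c$ and $J>0$, then $\mathcal P_B(v)<v$ for all small $v$.}

\emph{Proof.} Define
\begin{equation*}
H=\int_{y^*}^y\frac{f(t)\,dt}{t(1-t)}+\int_{1/2}^v\frac{(s+\sigma)t-\sigma}{t(1-t)}\,dt .
\end{equation*}
On $\Sigma$ this function is strictly decreasing in $v$ for small $v$. Along solutions,
\begin{equation*}
\dot H=vf(y)[s+\sigma-\Phi_B(y)].
\end{equation*}
This polynomial equals $-\kappa n(B_c-B)$ at $(0,1)$ and vanishes at the other corners.

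Place a box of small side $\varrho$ at each corner. Inside a box, the logarithm of the distance to either adjacent side changes monotonically, at a rate bounded away from zero. The time integral of that distance over one passage is therefore $O(\varrho)$, uniformly in $v$. As $v\to0$, the duration of each passage tends to infinity. The parts of the turn outside the boxes take bounded time and converge to the corresponding parts of the sides.

(1) The change of $H$ over one turn is $-\kappa n(B_c-B)t_0+O(1)$, where $t_0$ is the time spent in the box at $(0,1)$. This is negative for small $v$, so $\mathcal P_B(v)>v$. The turn and the segment of $\Sigma$ between its ends then bound a compact, positively invariant region. These regions exhaust the open square as $v\to0$.

(2) Now $\dot H=vf\psi$ vanishes on three sides, and the boxes contribute $O(\varrho)$. On the fourth side, $v=1$ and $\dot y=-y(1-y)(s-\psi)$. Letting $v\to0$ and then $\varrho\to0$, we find that the change of $H$ over one turn tends to $J>0$. $\square$

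\subsection*{B.3 Time averages}

We call system (\ref{sys}) with $B=B_c$ the critical system.

\noindent\textbf{Lemma 2.} \emph{Assume (C1). Let $B_i\to B_c$, let $O_i$ be a periodic orbit for the fine $B_i$, and let $\Omega$ be the set of points at which the orbits $O_i$ accumulate as $i\to\infty$. Suppose that $\Omega$ contains neither the interior equilibrium nor a whole periodic orbit of the critical system. Then the mean of $y$ on $O_i$ tends to $y_0$.}

\emph{Proof.} Let $\nu_i$ be the normalized time measure on $O_i$. Any weak limit $\nu$ of a subsequence is invariant for the critical system, and its support is an invariant subset of $\Omega$. By the Poincar\'e recurrence theorem, $\nu$-almost every point is recurrent. A recurrent point of a planar flow is an equilibrium or lies on a periodic orbit. Hence $\nu$ is carried by the four corners, where $y-y^n=0$. It follows that $\int(y-y^n)\,d\nu_i\to0$.

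Since $f(y)$ is the time derivative of $\log[v/(1-v)]$, its mean on $O_i$ is zero. Eq.~(\ref{f}) now gives
\begin{equation*}
\int y\,d\nu_i=y_0+\frac\Gamma\Lambda\int(y-y^n)\,d\nu_i\to y_0 .\quad\square
\end{equation*}

\subsection*{B.4 Limit cycle}

\noindent\textbf{Theorem 2.} \emph{Let $T=N-1$, and assume (C1) and $J>0$. For each $\eta>0$ and all $B<B_c$ sufficiently close to $B_c$, there is an asymptotically stable interior limit cycle with $\langle y\rangle<y_0+\eta$.}

\emph{Proof.} By Lemma 1(2), we can choose a small $v_1$ with $\mathcal P_{B_c}(v)<v$ on $(0,v_1]$. The turn starting at $(y^*,v_1)$, closed by a segment of $\Sigma$, is a Jordan curve surrounding the interior equilibrium. Its closed exterior in the square is positively invariant. This exterior contains no periodic orbit of the critical system, because such an orbit would give a fixed point in $(0,v_1]$.

For $B<B_c$ close to $B_c$ we still have $\mathcal P_B(v_1)<v_1$, so a nearby Jordan curve has a positively invariant exterior. By Lemma 1(1) and the Poincar\'e--Bendixson theorem, every interior orbit in this exterior converges to a periodic orbit. In particular, $\mathcal P_B$ is defined, increasing and analytic on $(0,v_1]$.

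The function $\mathcal P_B(v)-v$ is positive near $0$ and negative at $v_1$. It therefore has an isolated zero at which its sign changes from positive to negative. This zero gives an asymptotically stable limit cycle. As $B\uparrow B_c$, these cycles accumulate only in the closed exterior of the critical Jordan curve, so Lemma 2 applies. $\square$

\subsection*{B.5 The pool costs of Ref.~\cite{liu18}}

Let $N=5$, $r=3$, $c=1$, $\tau=0.1$ and $G=\delta=0.4$. Then $B_c=0.6$, $y_0=5/24$, $s=1.5$ and $\psi=2.4(y-y^4)<1.2$, so (C1) holds. At $y^*=(5/24)^{1/4}\approx0.676$ we have $\psi'<0$, so the interior equilibrium is stable for $B$ near $B_c$. Moreover,
\begin{gather*}
J=2.4\int_0^1(1+y+y^2)h(y)\,dy,\\
h(y)=\frac{24y^4-5}{24y^4-24y+15}.
\end{gather*}
The derivative $h'$ has the sign of $80y^3-72y^4-5$. Thus $h$ decreases to a minimum in $(0.45,0.5)$ and then increases. Also $h>-0.8$, because
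\begin{equation*}
43.2y^4-19.2y+7\geq7-14.4\cdot9^{-1/3}>0 .
\end{equation*}
We split $[0,1]$ into twenty equal intervals, using this bound on the tenth and the endpoint values on the others. The resulting lower bounds for $100h$ are
\begin{gather*}
-37,-40,-44,-49,-54,-61,-67,-73,-78,-80,\\
-78,-71,-51,-20,\ 19,\ 56,\ 85,\ 105,\ 117,\ 123 .
\end{gather*}
Integrating $1+y+y^2$ exactly on each interval gives $J/2.4>0.05$. Hence Theorem 2 applies.

\section*{Appendix C}
\setcounter{equation}{0}
\renewcommand{\theequation}{C.\arabic{equation}}

\subsection*{C.1 An inequality for the payoffs}

\noindent\textbf{Lemma 3.} \emph{Assume (C2) and (C3). Then $\psi$ is strictly concave and has its maximum at some $m\in(y^*,1)$. If $0<t_1<m<t_2<1$ and $\psi(t_1)=\psi(t_2)$, then}
\begin{equation}\label{level}
\sum_{i=1}^2\frac{f(t_i)}{t_i(1-t_i)|\psi'(t_i)|}>0 .
\end{equation}

\emph{Proof.} We have $-\psi''(t)=(n-1)t^{n-3}(A_0+A_1t)$, where
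\begin{equation*}
A_0=\chi\Delta(n-2)\geq0,\qquad A_1=n(\Gamma-\chi\Delta).
\end{equation*}
By (C3), $A_0+A_1=n\Gamma-2\chi\Delta>0$, so $A_0+A_1t>0$ on $(0,1]$. Together with $\psi(0)=\psi(1)=0$ and (C2), this proves the first assertion. Since $m>y^*$, we have $f(m)>0$ and $f'(m)>0$.

Consider
\begin{equation*}
q(t)=\frac{f'(t)}{-\psi''(t)}=(n\Gamma-at^{1-n})\,\frac{t^2}{(n-1)(A_0+A_1t)} .
\end{equation*}
The first factor is nondecreasing and is positive at $m$. The second is positive, and it is increasing because $2A_0+A_1t>0$. Hence $q(m)>0$, with $q\leq q(m)$ on $(0,m)$ and $q\geq q(m)$ on $(m,1)$. We integrate $f'=-q\psi''$ over $[t_1,m]$ and $[m,t_2]$. Using $\psi'(m)=0$ and $f(m)>0$, we obtain
\begin{equation*}
\frac{f(t_1)}{|\psi'(t_1)|}>-q(m),\qquad \frac{f(t_2)}{|\psi'(t_2)|}>q(m).
\end{equation*}

Next, the positive function
\begin{equation*}
R(t)=\frac{\psi(t)}{t(1-t)}=\Gamma\sum_{i=0}^{n-2}t^i-\chi\Delta t^{n-2}
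\end{equation*}
is nondecreasing on $(0,1)$, since (C3) gives
\begin{equation*}
R'(t)\geq(n-2)t^{n-3}\Big[\frac{(n-1)\Gamma}{2}-\chi\Delta\Big]\geq0 .
\end{equation*}
The sum in Eq.~(\ref{level}) therefore exceeds $q(m)[R(t_2)-R(t_1)]/\psi(t_1)\geq0$. $\square$

Let $w$ be a positive continuous function on $(0,\psi(m)]$. Taking $\psi$ as the variable of integration on each side of $m$, we deduce from Eq.~(\ref{level}) that
\begin{equation}\label{weighted}
\int_{t_1}^{t_2}\frac{f(t)\,w(\psi(t))}{t(1-t)}\,dt>0
\end{equation}
for all such pairs $t_1,t_2$, and that the integral increases as $t_1$ decreases. Under (C1) we may take $w(\psi)=\psi/(s-\psi)$ and let $t_1\to0$. Thus (C1)--(C3) imply $J>0$.

\subsection*{C.2 Absence of periodic orbits at the critical fine}

We use the classical device of treating a predator--prey system as a Li\'enard equation \cite{kuang88}, and compare the two halves of an orbit by Filippov's method \cite{zhang92}. Define
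\begin{equation}\label{FU}
F(y)=\frac{\sigma}{\Phi_B(y)},\qquad U(y)=\int_{y^*}^y\frac{f(t)\,dt}{t(1-t)\Phi_B(t)} .
\end{equation}
The function $U$ decreases on $(0,y^*)$ and increases on $(y^*,1)$. Along solutions, $\dot U=f(y)[F(y)-v]$.

\noindent\textbf{Lemma 4.} \emph{Under (C1)--(C3), the critical system has no periodic orbit.}

\emph{Proof.} For $B=B_c$, the function $F=\sigma/(s+\sigma-\psi)$ increases with $\psi$. We first show that, for $y_L<y^*<y_R$,
\begin{equation}\label{compare}
U(y_L)=U(y_R)\ \Longrightarrow\ F(y_L)<F(y_R).
\end{equation}
This is clear if $y_R\leq m$. Suppose that $y_R>m$ and $\psi(y_R)\leq\psi(y_L)$. Then there is $t_1\in(0,y_L]$ with $\psi(t_1)=\psi(y_R)$. Eq.~(\ref{weighted}) with $w=1/(s+\sigma-\psi)$ gives $U(y_R)>U(t_1)\geq U(y_L)$. This proves Eq.~(\ref{compare}).

Now suppose that there is a periodic orbit. The equilibrium splits the line $y=y^*$ into two transversals, and the orbit crosses each of them exactly once, at heights $v_-<v_+$. Since $\dot v$ has the sign of $y-y^*$, the orbit consists of two graphs $y_L(v)<y^*<y_R(v)$ over $(v_-,v_+)$. The function $Z(v)=U(y_R(v))-U(y_L(v))$ tends to zero at both ends and satisfies
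\begin{equation*}
Z'(v)=\frac{F(y_R(v))-F(y_L(v))}{v(1-v)} .
\end{equation*}
By (C2), $F$ is strictly increasing near $y^*$, so $Z'>0$ near both ends. Hence $Z$ is positive just above $v_-$ and negative just below $v_+$. At its first zero in between we have $Z'\leq0$, which contradicts Eq.~(\ref{compare}). $\square$

\subsection*{C.3 Global dynamics}

\noindent\textbf{Theorem 3.} \emph{Let $N\geq3$ and $T=N-1$, with peer or pool sanctions, and assume (C1)--(C3). For each $\eta>0$ and all $B<B_c$ sufficiently close to $B_c$, every nonconstant interior solution converges to an interior periodic orbit and satisfies}
\begin{equation*}
y_0\leq\langle y\rangle<y_0+\eta .
\end{equation*}
\emph{At least one of these orbits is an asymptotically stable limit cycle.}

\emph{Proof.} By (C2), the interior equilibrium of the critical system is a hyperbolic repeller. It therefore has a fixed open neighborhood in which, for all $B$ near $B_c$, every solution tends to the equilibrium in backward time. No periodic orbit meets this neighborhood.

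For such $B<B_c$, Lemma 1(1) shows that the $\omega$-limit set of a nonconstant interior solution is a compact subset of the open square. It cannot contain the repeller, so it is a periodic orbit by the Poincar\'e--Bendixson theorem.

By Lemma 4, any sequence of periodic orbits with $B_i\uparrow B_c$ satisfies the hypothesis of Lemma 2. This gives the upper bound for all periodic orbits at once. The lower bound is Theorem 1. The last assertion follows from Theorem 2, since $J>0$. $\square$

\section*{Appendix D}
\setcounter{equation}{0}
\renewcommand{\theequation}{D.\arabic{equation}}

\subsection*{D.1 Separation from all stable equilibria}

\noindent\textbf{Theorem 4.} \emph{Let $N\geq5$, and take pool sanctions with the payoffs (\ref{example}). Then $y_0=N^{-4}$, and the following hold.}

\emph{(1) Interior solutions satisfy $y\to1$ under pure punishment and $\langle y\rangle\geq1-2/(N-1)$ under pure exclusion.}

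\emph{(2) For every rule and every fine, every interior or Lyapunov stable equilibrium has $y\geq N^{-5/(N-2)}$.}

\emph{(3) For $T=N-1$ and all $B<2/N$ sufficiently close to $2/N$, every nonconstant interior solution converges to a periodic orbit with $\langle y\rangle<2N^{-4}$.}

\emph{Proof.} Here $b=n\geq4$, $\sigma=1/N$, $\Delta=(n-2)b/N$ and $\Gamma=\Lambda=2n/N$. Thus $y_0=N^{-4}$ and $B_c=2/N$.

Part (1) follows from Theorem 1(3), since $\delta/\mu\geq(n-2)/n$. For part (2), Eq.~(\ref{eqbound}) with $j=n-2$ gives $y^{n-1}\geq2y_0/n\geq N^{-5}$.

For part (3) we check the conditions of Theorem 3. Since $\kappa<1/N$,
\begin{equation*}
\psi(y)\leq\Lambda(y-y^n)\leq\Lambda-\frac{\Lambda}{n}=\Lambda-\frac2N<s,
\end{equation*}
which is (C1). We have $y^*=N^{-4/n}$, so $(y^*)^{n-2}\leq N^{-2}$, and
\begin{equation*}
\frac{\psi'(y^*)}{\Lambda}\geq1-\Big[n+\frac{(n-1)(n-2)}{2}\Big](y^*)^{n-2}>0,
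\end{equation*}
which is (C2). Finally, $2\Delta=(n-2)\Gamma$ gives (C3). $\square$

\subsection*{D.2 Fixed fines}

For pool sanctions with $\delta-G$ fixed, neither $B_c$ nor the function $\Phi_B+\kappa$ depends on $\kappa=\tau+G$.

\noindent\textbf{Theorem 5.} \emph{Consider pool sanctions with $N\geq4$ and $T=N-1$. Fix $r$, $c$, $\delta-G$ and a fine $B<B_c$ such that $\Phi_B+\kappa>\sigma$ on $[0,1]$. There is a constant $M$ such that, for all sufficiently small $\kappa$, every nonconstant interior solution converges to a periodic orbit with $\langle y\rangle\leq My_0$.}

\emph{Proof.} All constants below are independent of $\kappa$ and of the orbit. For small $\kappa$ we have $\Phi_B>\sigma$. As $\kappa\to0$, the value $y^*=y_0^{1/n}$ tends to zero and $v^*$ tends to $\sigma/(nB)\in(0,1)$. Since $n\geq3$, we have $\Phi_B'(0)=-nB<0$. We fix $\ell\in(0,1)$ with $\Phi_B'<0$ on $[0,\ell]$, and take $\kappa$ so small that $y^*<\ell/2$. The interior equilibrium then repels. By Lemma 1(1), every nonconstant interior solution converges to a periodic orbit $O$.

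With $F$ and $U$ as in Eq.~(\ref{FU}), put
\begin{equation*}
V(v)=\int_{v^*}^v\frac{t-v^*}{t(1-t)}\,dt\geq0 .
\end{equation*}
The derivative of $U+V$ along solutions is $f(y)[F(y)-F(y^*)]$. It is positive for $y\leq\ell$, except at $y=y^*$. Hence $O$ must cross the line $y=\ell$, and $U+V\geq U(\ell)$ on the part of $O$ where $y\leq\ell$.

We have $U(y_0)=O(\kappa\log(1/\kappa))$, whereas $U(\ell/2)$ and $U(\ell)-U(\ell/2)$ have positive limits. For small $\kappa$, the points of $O$ with $y_0\leq y\leq\ell/2$ therefore satisfy $V\geq U(\ell)-U(\ell/2)$. Thus $|v-v^*|\geq2\varrho$ at these points, for a constant $\varrho>0$.

Choose a constant $\ell_1\in(0,\ell/2)$ such that $|F-v^*|\leq\varrho$ on $[0,\ell_1]$ for small $\kappa$. In the strip $y_0\leq y\leq\ell_1$, the orbit satisfies
\begin{equation*}
|\dot y|=y(1-y)\Phi_B\,|F-v|\geq(1-\ell_1)\sigma\varrho\,y .
\end{equation*}
Each vertical line is split into two transversals by the point $v=F(y)$, so $O$ crosses it at most twice. The strip consequently contributes $O(1)$ to the integral of $y$ over one period $\Pi$.

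The mean of $f=\Lambda(y^n-y_0)$ on $O$ is zero, so $y_0\Pi=\oint y^n\,dt$. This integral is bounded below by a positive constant, because $O$ passes from $y=\ell/2$ to $y=\ell$ at bounded speed. Hence $1/\Pi=O(y_0)$. Splitting the orbit at $y=y_0$ and $y=\ell_1$, we obtain
\begin{equation*}
\langle y\rangle\leq y_0+\frac{O(1)}{\Pi}+\ell_1^{1-n}\langle y^n\rangle=O(y_0).\quad\square
\end{equation*}

For $N=5$, $r=3$, $c=1$ and $\delta-G=0.6$, we have $B_c=0.45$. If $0.2\leq B<0.45$, then $\Phi_B+\kappa\geq0.8(1-y)+1.8y^4>0.5>\sigma$, so Theorem 5 applies.

\begin{thebibliography}{9}

\bibitem{sasaki13} T. Sasaki and S. Uchida, The evolution of cooperation by social exclusion, Proc. R. Soc. B \textbf{280}, 20122498 (2013).

\bibitem{liu18} L. Liu, S. Wang, X. Chen, and M. Perc, Evolutionary dynamics in the public goods games with switching between punishment and exclusion, Chaos \textbf{28}, 103105 (2018); arXiv:1812.10124.

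\bibitem{liu22} L. Liu, Z. Xiao, X. Chen, and A. Szolnoki, Early exclusion leads to cyclical cooperation in repeated group interactions, arXiv:2202.08503 (2022).

\bibitem{kleinberg11} R. Kleinberg, K. Ligett, G. Piliouras, and \'E. Tardos, Beyond the Nash equilibrium barrier, in \emph{Innovations in Computer Science} (2011).

\bibitem{biggar26} O. Biggar and C. Papadimitriou, Computing stable limit cycles of learning in games, arXiv:2602.11315 (2026).

\bibitem{gaunersdorfer92} A. Gaunersdorfer, Time averages for heteroclinic attractors, SIAM J. Appl. Math. \textbf{52}, 1476 (1992).

\bibitem{hofbauer98} J. Hofbauer and K. Sigmund, \emph{Evolutionary Games and Population Dynamics} (Cambridge University Press, 1998).

\bibitem{kuang88} Y. Kuang and H. I. Freedman, Uniqueness of limit cycles in Gause-type models of predator-prey systems, Math. Biosci. \textbf{88}, 67 (1988).

\bibitem{zhang92} Z. Zhang, T. Ding, W. Huang, and Z. Dong, \emph{Qualitative Theory of Differential Equations} (American Mathematical Society, 1992).

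\end{thebibliography}

\end{document}
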